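# The Quadratic Cost of Distance-Enhanced Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-enhanced graph neural networks (DE-GNNs) gain expressive power from pairwise distances, at quadratic cost. Scalable designs such as SDE-GNN aim to keep this power at a cost linear in the number of edges $e$. We prove, without any complexity assumption, that this is impossible in a general model of equivariant computation. The model allows unlimited depth and feature size, higher-order lifting, rewiring, pooling, and basis-independent use of a truncated eigendecomposition. We construct sparse graphs of diameters 4 and 5 that the common distance features separate in one round, but that no architecture in the model separates with fewer than $\Omega(e^2)$ hidden states. This bound is tight. For architectures without pooling, we also determine the cost of matching a layer with $k$ adjacency powers and polynomial order $m$, for every $k$ and $m$. Finally, we show that approximation escapes these bounds: a deterministic equivariant algorithm evaluates such a layer in linear time, to any fixed additive accuracy at every node.

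## 1 Introduction

Standard message passing is no more expressive than the 1-Weisfeiler-Lehman test. A simple remedy is to let each node aggregate from all other nodes and to attach a distance to each message (Li et al., 2020; Ying et al., 2021; Ma et al., 2023). The power of the resulting DE-GNNs is described by the generalized distance test GD-WL (Zhang et al., 2023; 2024).

These models handle all node pairs, which rules out large graphs. SDE-GNN (Anonymous) addresses this by weighting messages with a polynomial of adjacency powers and compressing the computation with a truncated SVD. However, its expressiveness theorem concerns uncompressed GD-WL, while its linear running time concerns the compressed model. The underlying question remains: can a subquadratic architecture be as expressive as a DE-GNN?

A negative answer needs more than a lower bound for computing distances. An architecture could separate all the graphs that distances separate without computing a single distance. We therefore bound the cost of separation itself. Our contributions are the following.

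- **Quadratic barrier.** Every equivariant program that is as expressive as GD-WL needs $\Omega(e^2)$ hidden states on some graphs with $e=O(n)$ edges. This holds for shortest-path, resistance, adjacency-power and eigenspace projection distances. Neither pooling nor spectral compression helps (Theorems 1 and 2).
- **Exact trade-off.** Without pooling, we give matching upper and lower bounds for all values of the two hyperparameters of the SDE-GNN layer (Theorem 3 and Table 1).
- **Scalable approximation.** Replacing the low-rank step by a sparsification step gives linear time, exact equivariance and a uniform error guarantee (Theorem 4).

Table 1: Optimal cost of matching a layer with $k$ adjacency powers and order $m$, without pooling. The bold entry is proved also with pooling and spectral compression.

| | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| $k=1$ | $\Theta(e)$ | $\Theta(e)$ | $\Theta(e)$ | $\Theta(e)$ |
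| $k=2$ | $\Theta(e)$ | $\Theta(e^{3/2})$ | $\Theta(e^{5/3})$ | $\Theta(e^{2-1/m})$ |
| $k\ge3$ | $\Theta(e)$ | $\Theta(e^{2-1/k})$ | $\Theta(e^2)$ | $\boldsymbol{\Theta(e^2)}$ |

## 2 Related Works

The expressive power of distance features has been compared across encodings (Zhang et al., 2024; Black et al., 2024) and, for spectral distances, characterized by homomorphism counts (Gai et al., 2025). These works describe what DE-GNNs distinguish, but not the least cost of doing so.

Fine-grained complexity gives conditional bounds for computing specific quantities. Under the Strong Exponential Time Hypothesis, the diameter of a sparse graph needs nearly quadratic time (Roditty & Vassilevska Williams, 2013). The exponents in Table 1 are familiar from subgraph problems for cycles, for $K_{2,m}$, and for three parallel paths of length three (Alon et al., 1997; Fan et al., 2023; Bringmann & Gorbachev, 2025). Theorem 3 borrows its degree splitting and its coordinate assignments from this literature. What it adds is that the same exponents bound the cost of separation, unconditionally.

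Unconditional bounds are known for symmetric circuits (Dawar et al., 2025), which also model neural architectures (Bhattacharyya, 2026). These circuits have $n^2$ input gates, so they cannot express subquadratic computation on sparse graphs. Our model is closer to choiceless computation (Blass et al., 1999) and takes its pairing and contraction operations from Deep Weisfeiler Leman (Grohe et al., 2021).

Choiceless polynomial time was recently separated from polynomial time (OpenAI, 2026; see also Sheshadri, 2026). Those proofs use Heisenberg groups whose commutators are the label shifts of Cai, Fürer and Immerman (1992), and our construction uses the same device. Their hard instances lie far beyond GD-WL. Ours must be separated by a single distance and still force exactly the exponent 2.

## 3 Methodology

Section 3.1 defines the model in which cost is measured. Section 3.2 gives the approximation algorithm. Graphs are simple, have $n$ nodes and $e$ edges, have no isolated nodes, and may carry node labels. We write $\tilde A=D^{-1/2}AD^{-1/2}$.

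### 3.1 Equivariant Computation Framework

**Overall framework.** The *state* of a computation consists of finite sets, called *tables*, and maps between them. Each element of a table is a *cell* and carries a feature $h$ of unlimited size. The initial state has three tables: the labelled nodes $\mathcal V$, the $2e$ arcs $\mathcal E$ with their two endpoint maps, and a one-cell table $\star$. Every table has its identity map and a map to $\star$.

A *program* applies the following operations. Here $\phi$ is an arbitrary function, and new cells start with a blank feature.

1. **Gather or scatter.** For $f:X\to Y$, set $h(x)\leftarrow\phi(h(x),h(f(x)))$ for all $x$, or set $h(y)\leftarrow\phi(h(y),\{\!\{h(x):f(x)=y\}\!\})$ for all $y$.
2. **Select.** Create $\{x\in X:\phi(h(x))=1\}$ with its inclusion into $X$.
3. **Compose or concatenate.** Compose two maps, create $X\sqcup X'$ with its inclusions, or combine maps $X\to Y$ and $X'\to Y$ into a map $X\sqcup X'\to Y$.
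4. **Join.** For $f:X\to Y$ and $g:X'\to Y$, create $\{(x,x'):f(x)=g(x')\}$ with its projections.
5. **Group.** For maps $f_j:X\to Y_j$, create the image of $(f_1,\dots,f_r)$ with its maps from $X$ and to the $Y_j$.
6. **Contract.** For $f,g:X\to Y$, create the set of components of the graph on $Y$ with edges $\{f(x),g(x)\}$, with the quotient map.
7. **Merge twins.** For $f:X\to Y$ and $g:X\to Y'$, create the quotient of $Y$ that identifies cells $y$ with the same set $g(f^{-1}(y))$, with the quotient map.

The next operation, or the decision to halt, is an arbitrary function of the history of $h(\star)$. The output is $h(\star)$. A program is *pooling-free* if it avoids operations 6 and 7.

**Cost.** The *width* of a program on a graph is the size of its largest table. Depth and local computation are free. Thus width is a lower bound on running time, and also on memory when tables are stored.

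**Covered architectures.** Message passing, virtual nodes and linear attention use operation 1. Higher-order GNNs, subgraph GNNs and their sparse variants build tuples by joins and selections. Rewiring and thresholded attention are selections, and coarsening uses operations 5–7. A join on several keys is a concatenation, a grouping and a join, and it provides lookups and equality tests.

The model excludes symmetry breaking by node identifiers, random node features or an arbitrary choice of eigenbasis.

**Spectral compression.** A *spectral program* may inspect the spectrum of $\tilde A$ and select a set of eigenvalues. It receives a matrix $\Phi\in\mathbb R^{n\times p}$ of orthonormal eigenvectors spanning their eigenspaces, and $\Lambda=\Phi^\top\tilde A\Phi$.

It may also hold tensor fields $X\to(\mathbb R^p)^{\otimes t}$, each counted as $|X|p^t$ cells. It starts with $\Phi$ on $\mathcal V$ and $\Lambda$ on $\star$. Fields are processed by gathering, summing along maps, linear combination with real features as coefficients, tensor products, index permutation and contraction. Fields of order zero are ordinary features. The output does not depend on the choice of $\Phi$.

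### 3.2 Efficient Approximation of Distance-Aware Layers

**The layer.** Before compression, SDE-GNN computes

$$h'_u=\sum_v f(\mathbf S_{uv})\,x_v,\qquad \mathbf S=\sum_{i=0}^k w_i\tilde A^i. \tag{1}$$

Here $x_v$ is a function of $h_v$, and $f$ is a polynomial of degree at most $m$ with $f(0)=0$. We call (1) a *$(k,m)$-layer* and treat one feature channel at a time. The layer *separates* two graphs if their multisets $\{\!\{(h_u,h'_u)\}\!\}$ differ.

**Sparsifying the nonlinear part.** Algorithm 1 computes the linear part of $f$ exactly, as SDE-GNN does. For the remainder it uses truncated random walks, in the spirit of Spielman & Teng (2004).

---

**Algorithm 1** Approximation of (1) with threshold $\delta\in(0,1]$.

1. Set $\mathbf P\leftarrow D^{-1}A$ and $\mathbf P_0\leftarrow I$.
2. For $i=1,\dots,k$, let $\mathbf P_i$ be $\mathbf P\mathbf P_{i-1}$ with all entries below $\delta$ set to zero.
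3. Form the sparse matrix $\hat{\mathbf S}_{uv}=\sqrt{\deg v/\deg u}\,\sum_i w_i(\mathbf P_i)_{vu}$.
4. Return $\hat h_u=f'(0)(\mathbf Sx)_u+\sum_v\big(f(\hat{\mathbf S}_{uv})-f'(0)\hat{\mathbf S}_{uv}\big)x_v$.

---

## 4 Theoretical Analysis

GD-WL with a distance $d$ starts from the node labels and repeats

$$\chi^{t+1}(u)=\mathrm{hash}\big(\chi^t(u),\{\!\{(\chi^t(v),d(u,v)):v\in\mathcal V\}\!\}\big).$$

We consider four distances: shortest-path distance, resistance distance, the adjacency powers $(\tilde A^i_{uv})_{i\le k}$ with $k\ge3$, and the eigenspace projection distance. The last one lists the eigenvalues of $I-\tilde A$ together with the $(u,v)$ entries of their projections.

Each of the four tests can be run with width $O(ne)=O(e^2)$. Indeed, the table $\mathcal V\times\mathcal E$ lets a program apply a sparse matrix to $n$ vectors at once. This yields shortest-path distances and all powers of $\tilde A$ and of the Laplacian $L$. Traces of powers determine the spectra, and then $L^+$ and the projections are known polynomials in these matrices.

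Our main result is the matching lower bound. The graphs are constructed in Appendix A, and all proofs are in Appendix B.

**Theorem 1.** *Let $N=3^q$ with $q\ge256$. There are connected graphs $G_0,G_1$ with $n=54N^2+24N$ nodes, $e=240N^2$ edges and ten node labels such that:*

- *(a) Their diameters are 5 and 4, and their average distances differ by $1/27+o(1)$.*
- *(b) One round of GD-WL with any of the four distances separates them. So does a $(3,4)$-layer.*
- *(c) Every program whose width on $G_0$ is less than $N^4=(e/240)^2$ has the same output on $G_0$ and $G_1$.*

**Remark 1.** The cost of being as expressive as a DE-GNN is therefore $\Theta(e^2)$. Part (c) allows programs designed for this particular pair, so it applies whatever invariant an architecture computes. It also gives a quadratic bound for computing the diameter, and for estimating the average distance within $1/60$. On these graphs a constant number of breadth-first searches from random nodes give such an estimate with probability $0.99$. The obstacle is thus equivariance.

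**Theorem 2.** *There is a constant $c_0>0$ such that, for all large $q$, every spectral program whose width on $G_0$ is less than $c_0e^2$ has the same output on $G_0$ and $G_1$.*

**Remark 2.** On these graphs $\tilde A$ has rank $O(\sqrt n)$, so a truncation with $p=O(\sqrt n)$ loses no information. The quadratic cost lies in extracting that information independently of the basis. The compressed SDE-GNN is not a spectral program, because it depends on the basis: negating a pair of singular vectors negates their contribution to every term of even order.

**Theorem 3.** *Fix $k,m\ge1$ and let*

$$\alpha=\begin{cases}1&\text{if }\min(k,m)=1,\\ 2-1/\max(k,m)&\text{if }\min(k,m)=2,\\ 2&\text{if }\min(k,m)\ge3.\end{cases}$$

- *(a) Every $(k,m)$-layer can be evaluated exactly by a pooling-free program with $O(1)$ operations and width $O(e^\alpha)$.*
- *(b) For infinitely many $e$, some $(k,m)$-layer separates two labelled graphs with $e$ edges that every pooling-free program needs width $\Omega(e^\alpha)$ to separate.*

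**Theorem 4.** *Let $f$ be twice differentiable, with $f(0)=0$ and $|f''|\le B$ on $[-\|w\|_1,\|w\|_1]$. Algorithm 1 is a pooling-free program that uses $O(ke/\delta)$ cells and arithmetic operations. On every graph,*

$$\max_u|\hat h_u-h'_u|\le Bk\delta\,\|w\|_1^2\,\|x\|_\infty .$$

**Remark 3.** Theorem 3 shows that the full separating power of (1) is available in linear width only when $k=1$ or $m=1$. Theorem 4 shows that, with bounded weights, its values are available in linear time to any fixed accuracy. The two are consistent because the layer outputs on our hard instances tend to zero.

## 5 Conclusion

The quadratic cost of DE-GNNs is forced by their expressive power in a broad model of equivariant computation. Higher-order lifting, pooling and basis-independent compression all fail to remove it. A subquadratic design must give up some separations or leave the model, for example by breaking symmetry. Theorems 3 and 4 quantify two ways of giving up separations: restricting the hyperparameters, and accepting an additive error.

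## A Construction of the Hard Graphs

**Notations.** Let $\mathbb F=\mathbb F_3$ and $W=\mathbb F^q$, with dual $W^*$. For a pair $x=(x_1,x_2)$ of elements of any $\mathbb F$-vector space, put $x_3=x_1+x_2$ and $x_4=x_1-x_2$. Any two of $x_1,\dots,x_4$ can be prescribed freely, and they determine $x$.

Let $Z=\{z\in\mathbb F^4:\sum_i z_i=0\}$ and $\varepsilon=(0,0,0,1)$. For $x\in W^2$ and $y\in(W^*)^2$, define

$$\beta(x,y)=\big(y_i(x_i)\big)_{i=1}^4 .$$

The entries sum to $3y_1(x_1)+3y_2(x_2)=0$, so $\beta(x,y)\in Z$.

**The graphs.** Both graphs have the following ten node classes, which serve as labels:

$$U=W^2\times Z,\qquad A_i=W\times\mathbb F,\qquad B_i=W^*\times\mathbb F,\qquad V=(W^*)^2\times Z\qquad(1\le i\le4).$$

For $b\in\{0,1\}$ and each $i$, the graph $G_b$ joins

- $(x,g)\in U$ to $(x_i,g_i)\in A_i$;
- $(\xi,\gamma)\in A_i$ to $(\eta,\nu)\in B_i$ whenever $\nu-\gamma-\eta(\xi)\ne0$;
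- $(y,h)\in V$ to $(y_i,h_i+b\varepsilon_i)\in B_i$.

Let $C$ be the union of all $A_i$ and $B_i$, so $|C|=24N$. Nodes of $U\cup V$ have degree 4. Each node of $C$ has $9N$ neighbors in $U\cup V$ and $2N$ neighbors in $C$. This gives the stated values of $n$ and $e$.

**Symmetries.** The following maps are automorphisms of both graphs, for $z\in Z$, $s\in W^2$ and $t\in(W^*)^2$.

| | $(x,g)\in U$ | $(\xi,\gamma)\in A_i$ | $(\eta,\nu)\in B_i$ | $(y,h)\in V$ |
|---|---|---|---|---|
| $z$ | $(x,g+z)$ | $(\xi,\gamma+z_i)$ | $(\eta,\nu+z_i)$ | $(y,h+z)$ |
| $\sigma_s$ | $(x+s,g)$ | $(\xi+s_i,\gamma)$ | $(\eta,\nu+\eta(s_i))$ | $(y,h+\beta(s,y))$ |
| $\tau_t$ | $(x,g-\beta(x,t))$ | $(\xi,\gamma-t_i(\xi))$ | $(\eta+t_i,\nu)$ | $(y+t,h)$ |

They satisfy

$$\sigma_s\tau_t=\beta(s,t)\,\tau_t\sigma_s . \tag{2}$$

They generate a group $H=\{z\sigma_s\tau_t\}$ of order $27N^4$, which is transitive on each class and has $H/Z=W^2\oplus(W^*)^2$. The group $\mathrm{GL}(W)$ also acts by automorphisms, through $\xi\mapsto M\xi$ and $\eta\mapsto\eta M^{-1}$. Put $\Gamma=H\rtimes\mathrm{GL}(W)$. The subgroup $Z$ is central in $\Gamma$.

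**Types of subgroups.** For $S\le\Gamma$, let $T(S)$ be the image of $S\cap H$ in $H/Z$. For $a\in\mathbb F^2$ write $aw=(a_1w,a_2w)$. Define

$$P(S)=\mathrm{span}\big\{a\in\mathbb F^2:\dim\{w\in W:(aw,0)\in T(S)\}>q/2\big\},$$

$$Q(S)=\mathrm{span}\big\{a\in\mathbb F^2:\dim\{w\in W^*:(0,aw)\in T(S)\}>q/2\big\}.$$

The *type* $(P(S),Q(S))$ is invariant under conjugation and grows with $S$. We call $S$ *mixed* if both spaces are nonzero. The four lines of $\mathbb F^2$ are $K_i=\{a:a_i=0\}$. For mixed $S$, let $I(S)=\{i:P(S)=K_i\text{ or }Q(S)=K_i\}$.

## B Proofs of Theorems

We begin with three lemmas. The first is a general tool for showing that two runs agree. The other two describe the subgroups of $\Gamma$.

For the first lemma, let $\Gamma$ be any finite group and $Z$ a central subgroup, written additively. Let $\mathcal S$ be a family of subgroups that is closed under conjugation. A *twist* assigns an element $c(S,S')\in Z$ to each inclusion $S\le S'$ in $\mathcal S$. It must be invariant under simultaneous conjugation and satisfy

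$$c(S,S')+c(S',S'')-c(S,S'')\in S''\qquad\text{for }S\le S'\le S''. \tag{3}$$

Call a $\Gamma$-set *admissible* if all its stabilizers $\Gamma_x$ lie in $\mathcal S$. For an equivariant map $f$ between admissible sets, put

$$f^c(x)=c(\Gamma_x,\Gamma_{f(x)})\cdot f(x).$$

If $\Gamma$ acts on the input graph by automorphisms, then it acts on every table of a run, with equivariant maps and invariant features. The *twisted state* $\Sigma^c$ has the tables and features of $\Sigma$, with every map $f$ replaced by $f^c$.

**Lemma 1.** *Suppose that all tables in the run of a program from $\Sigma$ are admissible. If the program uses pooling, suppose also that $\mathcal S$ is closed under taking overgroups. Then the program has the same output from $\Sigma$ and from $\Sigma^c$.*

*Proof.* Applying a central element to a cell does not change its stabilizer. This gives three facts.

(i) The map $f^c$ is equivariant, and $(f^c)^{-c}=f$. By (3), $\mathrm{id}^c=\mathrm{id}$ and $(g\circ f)^c=g^c\circ f^c$.

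(ii) The element $c(\Gamma_x,\Gamma_{f(x)})$ is constant on each orbit. Hence $f^c=f\circ\pi$ for a permutation $\pi$ that preserves every orbit. So the fibers of $f$ and $f^c$ over any cell have the same size and the same multiset of features. Also, $f(x)$ and $f^c(x)$ have the same feature.

(iii) If $(f_1,\dots,f_r)$ is injective, then so is $(f_1^c,\dots,f_r^c)$. To see this, suppose $f_j^c(x)=f_j^c(x')$ for all $j$. Then $\Gamma_{f_j(x)}=\Gamma_{f_j(x')}$, and injectivity gives $\Gamma_x=\bigcap_j\Gamma_{f_j(x)}=\Gamma_{x'}$. The twisting elements at $x$ and $x'$ therefore agree. So $f_j(x)=f_j(x')$ for all $j$, and $x=x'$.

We show that each operation commutes with twisting, up to renaming new cells. By induction, $h(\star)$ is then always the same in the two runs, so they choose the same operations and give the same output.

*Operations 1–3.* These follow directly from (i) and (ii).

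*Join.* By (i) and (iii), the twisted projections embed the join of $f,g$ into the join of $f^c,g^c$. By (ii), both joins have $\sum_y|f^{-1}(y)||g^{-1}(y)|$ cells. So the embedding is a bijection.

*Group.* The image is characterized by a factorization of $(f_j)_j$ into a surjection followed by an injective tuple of maps. Facts (i)–(iii) preserve such a factorization.

*Contract.* Let $\kappa:Y\to K$ and $\kappa':Y\to K'$ be the component maps for $(f,g)$ and $(f^c,g^c)$. Both are equivariant, and $K,K'$ are admissible because $\mathcal S$ is closed under overgroups. The surjection $\kappa^c$ satisfies $\kappa^cf^c=\kappa^cg^c$, so it factors through $\kappa'$, and $|K|\le|K'|$. The same argument with $-c$ gives $|K'|\le|K|$. Hence $\kappa^c$ equals $\kappa'$ up to renaming.

*Merge twins.* Call an equivariant surjection $\kappa:Y\to K$ *valid* if it identifies only twins. Let $R$ be the image of $(f,g)$, and let $R_\kappa$ be the image of $(\kappa f,g)$. The sets $K$, $R$ and $R_\kappa$ are admissible. The join of $\kappa$ with the projection $R_\kappa\to K$ contains a copy of $R$, and equals it exactly when $\kappa$ is valid. By the case of grouping and by (ii), twisting preserves both cardinalities. So $\kappa$ is valid for $(f,g)$ exactly when $\kappa^c$ is valid for $(f^c,g^c)$. The twin quotient is the unique valid quotient with the fewest classes, and the claim follows. ∎

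We now return to the group $\Gamma$ of Appendix A.

**Lemma 2.** *Suppose that $S$ is mixed and that $P(S)$ or $Q(S)$ equals $\mathbb F^2$. Then $S$ contains every $z\in Z$ that vanishes on $I(S)$.*

*Proof.* Take $a$ and $a'$ from the sets that span $P(S)$ and $Q(S)$. The associated subspaces of $W$ and $W^*$ have dimension greater than $q/2$. So they contain $w$ and $w'$ with $w'(w)=1$. Lift $(aw,0)$ and $(0,a'w')$ to $S\cap H$. By (2), the commutator of the lifts is $\beta(aw,a'w')=(a_ja'_j)_{j=1}^4$. By bilinearity, $S$ contains this vector for all $a\in P(S)$ and $a'\in Q(S)$.

Let $a$ span $K_i$, so that $a_j\ne0$ for $j\ne i$. The map $a'\mapsto(a_ja'_j)_j$ is injective on $\mathbb F^2$. Its image is therefore the whole plane $\{z\in Z:z_i=0\}$. This settles the types $(K_i,\mathbb F^2)$ and $(\mathbb F^2,K_i)$. For the type $(\mathbb F^2,\mathbb F^2)$, the four planes together span $Z$. ∎

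**Lemma 3.** *If $|\Gamma:S|<N^4$, then $P(S)\neq0$ or $Q(S)\ne0$.*

*Proof.* Put $T=T(S)$ and $r=\dim T\le4q$. Let $\bar S$ be the image of $S$ in $\mathrm{GL}(W)$. It preserves $T$. We have $|S|\le27\cdot3^r|\bar S|$ and $|\Gamma|=27N^4|\mathrm{GL}(W)|$, so the hypothesis gives

$$|\mathrm{GL}(W):\bar S|<3^r. \tag{4}$$

In particular $r\ge1$. The argument below is symmetric in $W$ and $W^*$, so assume that the projection of $T$ to $W^2$ has dimension at least $r/2$. Let $\ell=\lceil4r/q\rceil$. Then $\ell\le16$ and $r/\ell\le q/4$.

We choose $(s^j,t^j)\in T$ for $j=1,\dots,\ell$ so that the spaces $E_j=\mathrm{span}(s_1^j,s_2^j)$ are nonzero and their sum is direct. At step $j$, we require both components of $s^j$ to lie in a fixed complement of $E_1\oplus\dots\oplus E_{j-1}$. This imposes at most $4(\ell-1)<16r/q\le r/2$ linear conditions, so a nonzero $s^j$ exists.

Let $W'$ be a complement of $\bigoplus_jE_j$. Let $W_0$ be the subspace of $W'$ on which all $t_1^j$ and $t_2^j$ vanish. Then $\dim W_0\ge q-4\ell\ge q-64$. Consider

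$$\mathcal M=\{M\in\mathrm{Hom}(W,W_0):M(W')=0\}\cong\bigoplus_{j=1}^\ell\mathrm{Hom}(E_j,W_0).$$

Any product of two elements of $\mathcal M$ is zero, so $M\mapsto I+M$ embeds the additive group $\mathcal M$ in $\mathrm{GL}(W)$. By (4), the subspace $\mathcal M_S=\{M\in\mathcal M:I+M\in\bar S\}$ has codimension less than $r$. It is contained in the direct sum of its $\ell$ projections. Hence, for some $j$, its projection to $\mathrm{Hom}(E_j,W_0)$ has codimension less than $r/\ell\le q/4$.

For $M\in\mathcal M_S$, the map $I+M$ sends $(s^j,t^j)$ to $(s^j+Ms^j,t^j)$. Therefore $(Ms^j,0)\in T$.

Fix a nonzero functional $\psi$ on $E_j$, and put $a=(\psi(s_1^j),\psi(s_2^j))\ne0$. Consider the vectors $w\in W_0$ for which $\psi(\cdot)w$ lies in the projection of $\mathcal M_S$. They form a subspace of dimension greater than $q-64-q/4\ge q/2$, and each satisfies $(aw,0)\in T$. Thus $a\in P(S)$. ∎

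### B.1 Proof of Theorem 1

For $u=(x,g)\in U$ and $v=(y,h)\in V$, put

$$\Delta(u,v)=h+b\varepsilon-g-\beta(x,y)\in\mathbb F^4 .$$

The neighbors of $u$ in $A_i$ and of $v$ in $B_i$ are adjacent exactly when $\Delta_i\ne0$. So the number of walks of length three from $u$ to $v$ is the Hamming weight $|\Delta|$. Over $U\times V$, the vector $\Delta$ is uniformly distributed on the 27 vectors with sum $b$. Their weights are as follows.

| Weight | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Vectors with sum 0 | 1 | 0 | 12 | 8 | 6 |
| Vectors with sum 1 | 0 | 4 | 6 | 12 | 5 |

**Part (a).** Both graphs are bipartite, with sides $U\cup\bigcup B_i$ and $V\cup\bigcup A_i$. Any node of $A_i$ and any node of $A_j$ have a common neighbor, in $U$ if $i\ne j$ and in $B_i$ if $i=j$. Likewise, any two nodes of $\bigcup B_i$ have a common neighbor.

It follows that nodes on opposite sides are within distance 3, except for the pairs in $U\times V$ with $\Delta=0$. Nodes on the same side are within distance 4, since one of them can be moved to a neighbor in $C$. The exceptional pairs are therefore at distance 5. They make up $1/27$ of $U\times V$ in $G_0$ and do not occur in $G_1$. Some pairs in $U$ have no common neighbor, so the diameters are 5 and 4.

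Distances within $U$ and within $V$ agree in the two graphs, and only an $o(1)$ fraction of all pairs meet $C$. The pairs between $U$ and $V$ form a fraction $1/2-o(1)$ of all pairs. So the average distances differ by $2\cdot\frac12\cdot\frac1{27}+o(1)$.

**Part (b).** One round of GD-WL determines the multiset $\{\!\{d(u,v):u\in U,v\in V\}\!\}$. For shortest paths, this multiset differs by part (a).

We have $\tilde A^3_{uv}=|\Delta|/(484N^2)$, so the table settles the case of adjacency powers. It also settles eigenspace projections, because they determine $\tilde A^3_{uv}$.

For the layer, take $\mathbf S=\tilde A^3$, $f(t)=t^4$, and the indicator of $V$ as input. Then $\sum_{u\in U}h'_u$ is a fixed positive multiple of the sum of $|\Delta|^4$ over the 27 vectors. This sum is 2376 for $b=0$ and 2352 for $b=1$.

It remains to treat the resistance $L^+_{uu}+L^+_{vv}-2L^+_{uv}$. The diagonal terms are constant on $U$ and on $V$ by transitivity. Since $L$ commutes with $Z$, we compute $(L^+\mathbf 1_u)(v)$ one character $\chi$ of $Z$ at a time. The $\chi$-component of $\mathbf 1_u$ is the function $(x',g')\mapsto\chi(g'-g)\,[x'=x]/27$ on $U$. Let $\zeta$ be a primitive cube root of unity.

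- The trivial character contributes an $H$-invariant function of $(x,y)$, which is a constant.
- Suppose that $\chi$ is nontrivial and differs from all $z\mapsto\zeta^{\pm z_i}$. Functions with this character vanish on $C$, and $L$ acts on them as $4I$. The contribution at $v$ is zero.
- Suppose that $\chi(z)=\zeta^{z_i}$. The solution has the form $\zeta^\gamma F_A(\xi)$ on $A_i$ and $\zeta^\nu F_B(\eta)$ on $B_i$, and it vanishes on the rest of $C$.

In the last case, put $\mu=11N-9N/4$ and $J_{\xi\eta}=\zeta^{\eta(\xi)}$, so that $JJ^*=NI$. Eliminating the nodes of $U\cup V$ from the Laplace equations gives

$$\mu F_A+JF_B=\tfrac1{12}\zeta^{-g_i}\mathbf 1_{x_i},\qquad \mu F_B+J^*F_A=0 .$$

Hence $F_B(\eta)=-\zeta^{-g_i-\eta(x_i)}/(12(\mu^2-N))$. The value at $v$ is a quarter of the value at its neighbor in $B_i$, namely $-\zeta^{\Delta_i}/(48(\mu^2-N))$.

The character $\zeta^{-z_i}$ contributes the complex conjugate, and $\zeta^{\Delta_i}+\zeta^{-\Delta_i}=2-3[\Delta_i\ne0]$. So in each graph the resistance on $U\times V$ is a nonconstant affine function of $|\Delta|$. Its values have multiplicities proportional to $1,12,8,6$ in $G_0$ and to $4,6,12,5$ in $G_1$. The two multisets differ.

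**Part (c).** Let $\mathcal S$ consist of all subgroups of $\Gamma$ of index less than $N^4$. This family is closed under conjugation and overgroups. By the orbit–stabilizer theorem, every table with fewer than $N^4$ cells is admissible.

For each mixed type, choose $\theta\in Z$ that agrees with $\varepsilon$ on the corresponding set $I$. This is possible because $|I|\le2$. Write $\theta(S)$ for the vector chosen for the type of $S$, and define

$$c(S,S')=\begin{cases}\theta(S')&\text{if }Q(S)=0\text{ and }S'\text{ is mixed},\\0&\text{otherwise.}\end{cases}$$

This is invariant under conjugation. We check (3) for $S\le S'\le S''$. If $Q(S)\ne0$, all three terms vanish. If $Q(S)=0$, then $P(S)\ne0$ by Lemma 3, so each overgroup of $S$ either has $Q=0$ or is mixed. There are three cases.

- If $Q(S'')=0$, all terms vanish.
- If $Q(S')=0$ and $S''$ is mixed, the expression is $\theta(S'')-\theta(S'')=0$.
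- If $S'$ is mixed, the expression is $\theta(S')-\theta(S'')$. This is zero when the two types agree. Otherwise $P(S'')$ or $Q(S'')$ equals $\mathbb F^2$, and $I(S'')\subseteq I(S')$. The difference then vanishes on $I(S'')$, so it lies in $S''$ by Lemma 2.

Thus $c$ is a twist. We apply it to the initial state of $G_0$.

The stabilizer of an arc incident to $U$ has $Q=\mathbb F^2$. The stabilizer of an arc between $A_i$ and $B_i$ has $Q=K_i$. So these arcs keep their endpoints.

An arc between $v\in V$ and $B_i$ has stabilizer $\Gamma_v$, which has $Q=0$. Its endpoint $v$ is unchanged. Its endpoint in $B_i$ has a stabilizer with $T=\{(s,t):t_i=0\}$, of type $(\mathbb F^2,K_i)$. So the last coordinate of this endpoint is shifted by $\theta_i=\varepsilon_i$.

The twisted state is therefore the initial state of $G_1$, and Lemma 1 completes the proof. ∎

### B.2 Proof of Theorem 2

We simulate the spectral program by an ordinary one and apply Theorem 1(c). Assume that its width on $G_0$ is less than $cN^4$, for a small constant $c\le1$.

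The nodes outside $C$ form an independent set. Hence, for $t\ge1$,

$$\operatorname{tr}\tilde A^t=\sum_{a\in C}\Big(\tilde A^t_{aa}+\sum_{u\notin C}\tilde A^{t-1}_{au}\tilde A_{ua}\Big).$$

This can be computed with the table $C\times\mathcal E$, which has $O(N^3)$ cells. By Theorem 1(c), the two graphs have the same spectrum. So the program selects the same eigenvalues on both.

The rank of $\tilde A$ is at most $2|C|=48N$. If the eigenvalue 0 were selected, $\Phi$ alone would count as $np\ge N^4$ cells. So it is not selected.

**Case $p<N-1$.** The column space of $\Phi$ is $\Gamma$-invariant. Fix a nonzero $a\in\mathbb F^2$. The group $\{\sigma_{aw}:w\in W\}$ has $N-1$ nontrivial characters, which $\mathrm{GL}(W)$ permutes transitively. If one occurred in the complexified column space, then all would, which is impossible. So this group acts trivially on the column space. The same holds for the maps $\tau_{aw}$, and these maps together generate $H$.

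The columns of $\Phi$ are therefore constant on the ten classes. On such vectors $\tilde A$ acts identically in the two graphs, so we may use the same $\Phi$ for both. Its rows are functions of the node labels. Storing tensors as features gives an ordinary program of no larger width.

**Case $p\ge N-1$.** Let $C'=C\sqcup C$. Let $E\in\mathbb R^{n\times C'}$ consist of the columns of $I$ and of $\tilde A$ that are indexed by $C$. If $E^\top f=0$, then $f$ and $\tilde Af$ vanish on $C$. Since all neighbors of the other nodes lie in $C$, this gives $\tilde Af=0$. As 0 is not selected, $E^\top\Phi$ has full column rank.

Put $\Pi=\Phi\Phi^\top$ and $M=E^\top\Pi E$. Choose a polynomial $\psi$ with $\psi(t)=t^{-1/2}$ on the nonzero eigenvalues of $M$ in both graphs. Then $O=\psi(M)E^\top\Phi$ satisfies $O^\top O=I_p$.

All tensor operations commute with the isometry $O$. So the output is unchanged if we replace $\Phi$ and $\Lambda$ by

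$$\Phi O^\top=\Pi E\,\psi(M),\qquad O\Lambda O^\top=\psi(M)E^\top\Pi\tilde AE\,\psi(M).$$

The matrix $\Pi$ is a known polynomial in $\tilde A$. Both matrices above can therefore be computed by sparse products on $C'\times\mathcal E$ and dense products on $(C')^3$. This takes width $O(N^3)$.

Store a field of order $t$ on $X$ as real features on $X\times(C')^t$. On $G_0$, every nonempty field has $t\le4$, and $|C'|\le49p$. So sizes grow by at most a constant factor. Each tensor operation becomes a sequence of joins, gathers and scatters on tables of comparable size. The resulting ordinary program has width $O(cN^4+N^3)$, which is less than $N^4$ for small $c$ and large $q$. ∎

### B.3 Proof of Theorem 3

**Part (a).** Let $\circ$ denote the entrywise product. Expanding (1), it suffices to compute $(\tilde A^{i_1}\circ\dots\circ\tilde A^{i_r})x$ for $r\le m$ and $i_j\le k$.

For $m=1$ this is a sequence of sparse products. For $k=1$ the matrix is supported on the arcs and the diagonal. In general, the table $\mathcal V\times\mathcal E$ gives width $O(e^2)$.

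In the remaining two cases, call a node *heavy* if its degree exceeds a threshold $\lambda$, and *light* otherwise. There are at most $2e/\lambda$ heavy nodes. Applying a sparse matrix to one vector per heavy node takes width $O(e^2/\lambda)$.

*Case $m=2$.* Take $\lambda=e^{1/k}$. Write $\tilde A^i=L_i+R_i$, where $L_i$ collects the walks whose interior nodes are all light. There are $O(e\lambda^{k-1})$ such walks, so $L_i$ can be listed. It is also a product of $i$ sparse matrices. Splitting every other walk at its first heavy interior node gives

$$R_i=\sum_{s=1}^{i-1}\ \sum_{w\text{ heavy}}L_s(\cdot,w)\,\tilde A^{i-s}(w,\cdot).$$

Now $\tilde A^i\circ\tilde A^j=L_i\circ L_j+L_i\circ R_j+R_i\circ\tilde A^j$. The first term is computed from the lists. For the other two, use the identity $(M\circ ab^\top)x=a\circ M(b\circ x)$, which needs $O(1)$ sparse products per heavy node. The width is $O(e^{2-1/k})$.

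*Case $k=2$.* Take $\lambda=e^{1/m}$. Pairs with a heavy endpoint are handled by computing the heavy rows of $\tilde A$ and $\tilde A^2$. It remains to sum over pairs of light nodes.

If some $i_j\le1$, only arcs and diagonal pairs matter. Their entries in $\tilde A^2$ are found by listing the $O(e\lambda)$ pairs of neighbors of light nodes. Otherwise, we need

$$\sum_{v\text{ light}}(\tilde A^2_{uv})^rx_v=\sum_{w_1,\dots,w_r}\ \prod_j\tilde A_{uw_j}\sum_{v\text{ light}}x_v\prod_j\tilde A_{vw_j}.$$

List each light node with each $r$-tuple of its neighbors. Then group by the tuple, scatter, gather back and sum. The list has at most $2e\lambda^{m-1}$ cells, so the width is $O(e^{2-1/m})$.

**Part (b).** For $\alpha=1$, the arc table already has $2e$ cells. A $(3,3)$-layer is a $(k,m)$-layer for all $k,m\ge3$. So it suffices to treat $(k,2)$ and $(2,m)$ with $k,m\ge2$, and $(3,3)$.

*The pattern.* Let $F$ consist of two poles $\mathsf u,\mathsf v$ joined by $m$ internally disjoint paths of length $k$. A *bramble* (Seymour & Thomas, 1993) is a family of connected vertex sets, any two of which intersect or are joined by an edge.

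For any integer $N\ge2$, we choose a bramble $\mathcal B$ in $F$, a group $\Omega=\mathbb Z_N^K$, and subgroups $\Omega_a$ for the vertices $a$ of $F$. They will have two properties, where $K/J=\alpha$:

- (B1) $|\Omega:\Omega_a\cap\Omega_{a'}|\le N^J$ for every edge $aa'$.
- (B2) If $Y$ meets every member of $\mathcal B$, then $\bigcap_{a\in Y}\Omega_a=0$.

In the first two cases below, $\Omega$ has one coordinate for each member of $\mathcal B$, counted with multiplicity. The subgroup $\Omega_a$ consists of the vectors that vanish at all members containing $a$. This gives (B2), and (B1) holds if each edge meets at most $J$ members.

- For $(k,2)$, the graph $F$ is a cycle of length $2k$. Contract one edge, and let $\mathcal B$ consist of the preimages of the $2k-1$ paths with $k-1$ vertices in the resulting cycle. Here $K=2k-1$ and $J=k$.
- For $(2,m)$, take $m-1$ copies of $\{\mathsf u\}$, and the set $\{\mathsf v,w\}$ for each middle vertex $w$. Here $K=2m-1$ and $J=m$.
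- For $(3,3)$, write the paths as $\mathsf u\,a_i\,b_i\,\mathsf v$. Give $\Omega$ the coordinates $x_1,x_2,y_1,y_2$, and put $x_3=x_1+x_2$ and $y_3=y_1+y_2$. The subgroups at $\mathsf u,a_i,b_i,\mathsf v$ are defined by $x=0$, $x_i=0$, $y_i=0$ and $y=0$, respectively. Let $\mathcal B$ consist of the sets $\{\mathsf u,a_i,a_j\}$ and $\{\mathsf v,b_i,b_j\}$ with $i\ne j$. A set meeting all of them contains $\mathsf u$ or two of the $a_i$, and it contains $\mathsf v$ or two of the $b_i$. This gives (B2). Here $K=4$ and $J=2$.

*The graphs.* We apply the Cai–Fürer–Immerman construction. Let $E(a)$ be the set of edges of $F$ at $a$. A node of $F_b$ with label $a$ consists of a coset of $\Omega_a$ and a vector $g\in\mathbb F_2^{E(a)}$. The entries of $g$ sum to $b$ if $a=\mathsf v$, and to 0 otherwise. Nodes with adjacent labels $a,a'$ are joined if their cosets intersect and their vectors agree on $aa'$.

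Degrees depend only on the label and are the same in $F_0$ and $F_1$. By (B1), $e=O(N^J)$.

*Separation by a layer.* Take $\mathbf S=\tilde A^k$, $f(t)=t^m$, and the indicator of the label $\mathsf v$ as input. Sum the output over the nodes with label $\mathsf u$.

Consider nodes $u,v$ over the two poles, with vectors $g,h$. Then $\tilde A^k_{uv}=\sum_{i=1}^m\omega_i\,[g_i=h_i]$, where each $\omega_i\ge0$ depends only on the two cosets and not on $b$. Expand the $m$-th power and sum over $g$ and $h$.

A term that omits some index contributes equally in both graphs, because any $m-1$ entries of $h$ are uniformly distributed. A term that uses all indices requires $g=h$. It contributes zero in $F_1$, and a positive amount in $F_0$ when both cosets contain 0. So the layer separates the graphs.

*Lower bound.* Let $Z$ be the cycle space of $F$ over $\mathbb F_2$. The abelian group $\Gamma=\Omega\times Z$ acts on $F_0$ by addition. All nodes with label $a$ have the stabilizer $\Gamma_a=\Omega_a\times\{z:z|_{E(a)}=0\}$.

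Let $\mathcal S$ consist of the intersections of groups $\Gamma_a$ that have index less than $N^K$, including the empty intersection $\Gamma$. In a pooling-free run, every stabilizer is an intersection of groups $\Gamma_a$, by induction on the operations. So all tables are admissible if the width is less than $N^K$.

For $S\in\mathcal S$, put $Y(S)=\{a:S\le\Gamma_a\}$, so that $S=\bigcap_{a\in Y(S)}\Gamma_a$. By (B2), $Y(S)$ misses some member of $\mathcal B$. All missed members lie in a single component $R(S)$ of $F-Y(S)$. If $S\le S'$, then $R(S)\subseteq R(S')$.

Let $\rho_S$ be the edge indicator of a path from $\mathsf v$ to a vertex of $R(S)$. For $S\le S'$, let $\pi_{S,S'}$ be the indicator of a path inside $R(S')$ between the ends of $\rho_S$ and $\rho_{S'}$. Set

$$c(S,S')=\rho_S+\rho_{S'}+\pi_{S,S'}\in Z .$$

In (3) the terms $\rho$ cancel. What remains is an element of $Z$ supported inside $R(S'')$. It vanishes on all edges at $Y(S'')$, so it lies in $S''$. Thus $c$ is a twist.

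Consider an arc over $aa'$, with stabilizer $S=\Gamma_a\cap\Gamma_{a'}$. Twisting adds $(\rho_S+\rho_{\Gamma_a})|_{E(a)}$ to the vector of its endpoint over $a$, and similarly over $a'$. Now rename each node over $a$ by adding $\rho_{\Gamma_a}|_{E(a)}$ to its vector. This path starts at $\mathsf v$ and does not end at $a$, so it has odd degree at $a$ exactly when $a=\mathsf v$. The renaming is therefore a bijection onto the nodes of $F_1$.

After the renaming, both endpoints of the arc have been shifted by the same vector $\rho_S$. This maps the arcs of $F_0$ over $aa'$ bijectively to those of $F_1$. So the twisted initial state is that of $F_1$. By Lemma 1, separating the graphs requires width at least $N^K=\Omega(e^\alpha)$. ∎

### B.4 Proof of Theorem 4

The matrix $\mathbf P$ is row-stochastic, and each truncation lowers an entry by less than $\delta$. By induction,

$$0\le\mathbf P_i\le\mathbf P^i\quad\text{and}\quad \mathbf P^i-\mathbf P_i\le i\delta\qquad\text{entrywise.}$$

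Each row of $\mathbf P_i$ has sum at most 1, and hence at most $1/\delta$ nonzero entries. So each product $\mathbf P\mathbf P_{i-1}$ is a join with at most $2e/\delta$ cells, followed by a grouping and a scatter. The matrix $\hat{\mathbf S}$ has $O(kn/\delta)$ nonzero entries, and $\mathbf Sx$ takes $k$ sparse products. This proves the cost bound.

Put $r_{uv}=\sqrt{\deg v/\deg u}$. The matrix $\tilde A^i=D^{1/2}\mathbf P^iD^{-1/2}$ is symmetric, so

$$\tilde A^i_{uv}=r_{uv}\mathbf P^i_{vu}\qquad\text{and}\qquad r_{uv}\tilde A^i_{uv}=\mathbf P^i_{uv}.$$

The first identity gives

$$|\mathbf S_{uv}-\hat{\mathbf S}_{uv}|\le r_{uv}\,k\delta\|w\|_1,\qquad \max(|\mathbf S_{uv}|,|\hat{\mathbf S}_{uv}|)\le\sum_i|w_i|\tilde A^i_{uv}\le\|w\|_1 .$$

The function $g(t)=f(t)-f'(0)t$ satisfies $|g'(t)|\le B|t|$. By the mean value theorem and the second identity,

$$\sum_v|g(\mathbf S_{uv})-g(\hat{\mathbf S}_{uv})|\le Bk\delta\|w\|_1\sum_i|w_i|\sum_v\mathbf P^i_{uv}=Bk\delta\|w\|_1^2 .$$

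The linear part is computed exactly, so multiplying by $\|x\|_\infty$ gives the error bound. ∎

## C Limitation

The lower bounds hold for the model of Section 3.1. Whether a randomized, symmetry-breaking architecture can match GD-WL in subquadratic time is not settled here. With pooling, we determine the optimal exponent only when $\min(k,m)=1$, or when $k\ge3$ and $m\ge4$. The results are asymptotic: the graphs of Theorem 1 have maximum degree $\Theta(\sqrt n)$, and the threshold $q\ge256$ has not been optimized.
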